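# Non-Convergence and Exponential Learning Time of RUDDER's Moving-Average Q-Value Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that an optimal reward redistribution can prevent learning. RUDDER replaces a delayed reward by differences of consecutive Q-values and estimates their means. We study its tabular version with moving averages, a common nonincreasing step size, and ε-greedy exploration for any fixed 0 < ε < 1. In every episode, the learner receives the exact optimal redistribution for its current policy.

We prove that this algorithm can iterate Boolean circuits on Markov decision processes (MDPs) with three steps and two actions. This has three consequences. (i) For every nonincreasing Robbins–Monro schedule, there is an MDP of constant size on which it fails to converge with probability arbitrarily close to one. (ii) With small constant step sizes, its learning time can be exponential in the number of states, while Monte Carlo learning without redistribution takes polynomial time. (iii) With step sizes 1/(n+1), predicting whether it converges is PSPACE-hard.

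Among fixed weightings of greedy and exploratory updates, only inverse probability weighting guarantees convergence on all two-action MDPs without ties.

## 1 Introduction

Arjona-Medina et al. [1] introduced RUDDER to speed up learning from delayed rewards. Its optimal reward redistribution pays, at each step, the change in the expected return. The mean of this payment is the Q-value minus an offset that depends on the state but not on the action. Actions can therefore be ranked by their average immediate reward. The tabular experiments in [1] use exponential moving averages and ε-greedy exploration, and report large speed-ups over Monte Carlo (MC) and temporal difference learning.

Convergence to an optimal policy is left open in [1], where suboptimal attractors are named as the difficulty. One might expect this difficulty to disappear if the return predictor is perfect and the Q-values are stored in a table. **We show that global convergence fails even then.**

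The cause is the offset. It changes with the policy, and the estimates of different actions follow that change at different speeds. Their order can reverse for a while. Such a reversal changes the policy, which changes other offsets. We arrange these reversals so that they trigger one another indefinitely and carry out a prescribed computation.

**An example gives the idea.** A cook keeps a running score for each of two recipes. An evening's score is the takings minus a forecast made before she was called in. Now her manager starts calling her on evenings with high forecasts. Both scores should fall equally, but the score of her usual recipe falls first because she updates it more often. She begins to use the worse recipe half of the time. A second manager notices the lower takings and changes his schedule, which unsettles a second cook. Every forecast in this story can be correct.

**Related Work.** The closest result is the local convergence theorem for RUDDER by Holzleitner et al. [2]. Its behavior policy does not depend on the learned parameters. We study global behavior when the sampling policy is learned as well, so the results are compatible.

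Optimistic policy iteration converges under uniform updates [3]. Nonuniform updates can produce oscillations in MDPs with cycles [4, Example 5.12], but MC control converges in feed-forward MDPs [5]. Our positive result uses the backward induction familiar from that setting. Our counterexamples are feed-forward too, and the redistribution supplies the feedback.

The harm that unequal update frequencies cause in changing environments is known, as is the correction by inverse action probabilities [6, 7, 8]. We show that reward redistribution creates and sustains the required changes within a single stationary MDP.

Exponential lower bounds and PSPACE-hardness are known for variants of policy iteration [9, 10], and learning in games can simulate computation [11]. In contrast, exact policy iteration solves each of our three-step MDPs in at most three iterations. Our construction borrows the ideas of rebound oscillators [12] and of computing with pulses [13].

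## 2 Reward Redistribution and the Limits of Q-Value Estimation

We first define the algorithms and give conditions for convergence. We then show what happens without these conditions. All proofs are in the appendix.

**MDP Definitions.** We consider finite MDPs with episodes $(s_1,a_1,\dots,s_T,a_T)$. The states $s\in\mathcal S$ encode the time step and are all reachable. A state has either one action or $A\ge2$ actions. In the second case we call it a *decision state*. The only reward is the return $G\in[-1,1]$, a function of $(s_T,a_T)$. We write $q^\pi(s,a)=\mathbb E_\pi[G\mid s,a]$.

Fix $0<\epsilon<1$. The ε-greedy version of a deterministic policy follows it with probability $1-\epsilon$ and otherwise acts uniformly. Backward induction gives a best ε-greedy policy. Let $g^\epsilon$ be its deterministic part and $q^\epsilon$ its action-value function. The *gap* $\Delta$ is the smallest difference between the two largest values of $q^\epsilon(s,\cdot)$ at a decision state.

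An MDP is *regular* if $\Delta>0$ and $g^\epsilon$ is the unique optimal policy. All our counterexamples are regular.

**Optimal Reward Redistribution.** The optimal redistribution for $\pi$ pays

$$R_t=q^\pi(s_t,a_t)-q^\pi(s_{t-1},a_{t-1}),\tag{1}$$

where the second term is zero for $t=1$. Given $s_t$, the action $a_t$ is independent of the past. Hence, as in [1, Theorem 3],

$$\mathbb E_\pi[R_t\mid s_t,a_t]=q^\pi(s_t,a_t)-\psi^\pi(s_t),\qquad 
\psi^\pi(s_t)=\mathbb E_\pi[q^\pi(s_{t-1},a_{t-1})\mid s_t].\tag{2}$$

**Learning Algorithms.** The table starts at $Q_0=0$. Before episode $n=0,1,\dots$, the learner selects a greedy policy $g_n$ for $Q_n$, with arbitrary tie-breaking. It then plays the ε-greedy version $\pi_n$ of $g_n$. Each visited pair is updated by

$$Q_{n+1}(s_t,a_t)=Q_n(s_t,a_t)+\alpha_n\,w\,\bigl(R_t-Q_n(s_t,a_t)\bigr).\tag{3}$$

The weight $w$ is $w_g$ for the greedy action and $w_e$ for the others, with $w_g,w_e\in(0,1]$.

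We call the algorithm *RUDDER* if $R_t$ is given by (1) with $\pi=\pi_n$. We call it *MC* if $R_t=G$. The moving average of [1] has $w_g=w_e=1$ and constant $\alpha_n$.

Per visit to a decision state, greedy and exploratory entries are updated at the rates

$$\lambda_g=(1-\epsilon+\epsilon/A)\,w_g,\qquad \lambda_e=(\epsilon/A)\,w_e .$$

Put $\lambda=\min(\lambda_g,\lambda_e)$. Equal weights give $\lambda_g>\lambda_e$. Equal rates mean that the weights are inversely proportional to the action probabilities.

Step sizes are always nonincreasing and lie in $(0,1]$. We write $u_n=\sum_{k<n}\alpha_k$. A schedule is *admissible* if $u_n\to\infty$ and $\alpha_n\log n\to0$. This includes every nonincreasing schedule with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$.

**When Learning Succeeds.** Let $d>0$ be the smallest probability with which an ε-greedy policy visits a decision state.

**Theorem 1.** *Assume $\Delta>0$. Consider MC with any weights, or RUDDER with $\lambda_g=\lambda_e$.*

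*(I) For every admissible schedule, almost surely $g_n=g^\epsilon$ for all large $n$.*

*(II) With probability at least $1-2|\mathcal S|A\sum_{k<n}\exp(-\Delta^2/(2^{14}\alpha_k))$, we have $g_k=g^\epsilon$ for all $k\le n$ with*

$$u_k\ge T\Bigl(1+\frac{\log(16/\Delta)}{d\lambda}\Bigr).$$

**When Learning Fails.** In Theorems 2–5 we assume $A=2$ and $\lambda_g\ne\lambda_e$. This includes the unweighted algorithm for every $\epsilon$. Constants may depend on $\epsilon,w_g,w_e$.

**Theorem 2.** *There is a constant $C$ with the following property. For every admissible schedule and every $\delta\in(0,1)$, there is a regular three-step MDP with at most $C$ states on which, with probability at least $1-\delta$, RUDDER's greedy policy changes infinitely often and is optimal only finitely often.*

For two actions and any admissible schedule, Theorems 1 and 2 give an exact criterion. **RUDDER converges almost surely on all MDPs with $\Delta>0$ if and only if $\lambda_g=\lambda_e$.**

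The next theorem treats constant step sizes. It reverses the speed-up that motivates reward redistribution.

**Theorem 3.** *Let $\alpha_n=\alpha$.*

*(I) For every $p\ge1$, there are a regular three-step MDP with $O(p)$ states and a number $K$, polynomial in $p$, such that the following holds for every $\alpha\le1/K$. With probability at least $0.99$, RUDDER's greedy policy is suboptimal in all episodes*

$$K/\alpha\le n\le 2^p/\alpha .$$

*With probability at least $0.99$, MC's greedy policy is optimal in all of them.*

*(II) For every $\delta\in(0,1)$, there are a regular MDP with $O(\log(2/\delta))$ steps and optimal expected return at least $1-\delta$, and a number $K$, such that the following holds for every $\alpha$. With probability at least $1-Ke^{-1/(K\alpha)}$, RUDDER's greedy policy has expected return at most $\delta$ in all episodes*

$$K/\alpha\le n\le e^{1/(K\alpha)}.$$

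*With the same probability bound, MC's greedy policy is optimal in all of them.*

One might hope for an efficient test that identifies the MDPs on which RUDDER converges. No such test exists unless P = PSPACE.

**Theorem 4.** *Let $\epsilon,w_g,w_e$ be rational and let $\alpha_n=1/(n+1)$. Given a regular three-step MDP, it is PSPACE-hard to distinguish the following two cases:*

- *With probability at least $0.99$, RUDDER's greedy policy is optimal in all but finitely many episodes.*
- *With probability at least $0.99$, it is optimal in only finitely many episodes.*

## 3 Constructing Circuits by Reward Redistribution

Theorems 2–4 follow from one construction with two kinds of decision states.

**Cells.** A *cell* is a state at the last step whose action 0 is better than its action 1. Suppose $\lambda_g>\lambda_e$. If both rewards rise, the leading estimate rises faster and the greedy action stays the same. If both fall sharply, the leading estimate falls faster. The two actions then take turns being greedy until the estimates settle. We call this a *pulse*. For $\lambda_g<\lambda_e$, rising and falling exchange roles.

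**Gates.** A *gate* is a state at the first step. Its actions lead to cells with small probabilities, so a pulse lowers their values. A pulse that lowers action 0 *excites* the gate, and one that lowers action 1 *inhibits* it.

Action 1 can also lead to the gate's own cell through an intermediate state with a very different value. By (2), switching to action 1 shifts both rewards of that cell. When the gate switches back, its cell pulses.

**Iterating a Circuit.** A gate and its cell thus pass on a pulse, after a delay, unless they are inhibited. We use a ring of such pairs as a clock, and further pairs as NOR operations.

A *layered NOR circuit* is a circuit in which every operation reads at most two values of the preceding layer. The NOR of no values is 1. Suppose such a circuit has $N$ operations and computes $F:\{0,1\}^p\to\{0,1\}^p$. Given $v^0$, put $v^i=F(v^{i-1})$. The *halting time* $M$ is the least $i\ge1$ for which the first bit of $v^i$ is 1. If there is none, $M=\infty$.

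**Theorem 5.** *For every such circuit, every $v^0$, and every $\zeta\in(0,1]$, there is a regular three-step MDP with $O(N)$ states in which an episode meets a decision state with probability at most $\zeta$. There is also $K=O(N^{12})$, independent of $\zeta$, such that for each $n\le\infty$ the following holds for RUDDER with probability at least*

$$1-K\sum_{k<n}e^{-1/(K\alpha_k)}.$$

*(a) If $k\le n$ and $K\le\zeta u_k\le M$, then $g_k$ is suboptimal by at least $\zeta/K$.*

*(b) If $k\le n$ and $\zeta u_k\ge KM$, then $g_k$ is optimal.*

*(c) If $n=M=\infty$ and $u_k\to\infty$, then $g_k$ changes infinitely often.*

*For rational parameters, the MDP can be constructed in polynomial time.*

**Limitations.** The examples are worst-case constructions with large constants, and we do not claim that they are typical. In the three-step examples the loss in return is small. The large loss in Theorem 3(II) concerns the greedy policy, evaluated without exploration. We do not cover vanishing exploration, or step sizes indexed by the visits to each state-action pair, such as the arithmetic mean. We also make no claim about the policy gradient and Q-learning variants of RUDDER.

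**Conclusion.** An optimal reward redistribution preserves the optimal policies and the order of the expected action rewards. These properties do not make moving averages of the redistributed reward converge. A general convergence guarantee requires a further assumption or a change to the algorithm, and equalizing the update rates is such a change.

# Appendix

## A1 Removing the Sampling Noise

Fix a pair $(s,a)$ and condition on everything that precedes episode $n$, including the choice of $g_n$. Let $\rho_n$ be the probability of visiting the pair, multiplied by its weight $w$. Let $r_n$ be the expected reward given a visit.

Starting from an episode $n_0$, define

$$\bar Q(u_{n_0})=Q_{n_0}(s,a),\qquad 
\frac{d\bar Q}{du}=\rho_n(r_n-\bar Q)\quad\text{for }u_n\le u<u_{n+1}.\tag{A1}$$

This equation is driven by the policies that the algorithm actually plays. Both $Q_n$ and $\bar Q$ stay in $[-2,2]$. The following estimate is of a standard type in stochastic approximation [14].

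**Lemma A1.** *Let $E_k=Q_k(s,a)-\bar Q(u_k)$. For $0<\eta\le1$ and $n_0<n\le\infty$,*

$$\Pr\bigl(|E_k|>\eta\text{ for some }n_0\le k\le n\bigr)\le2\sum_{n_0\le k<n}e^{-\eta^2/(256\alpha_k)}.$$

*If the right side is below one, then $\alpha_{n_0}\le\eta/32$.*

*Proof.* The last statement follows from the first term of the sum, so assume $\alpha_{n_0}\le\eta/32$.

The increment of $Q_j(s,a)$, divided by $\alpha_j$, has absolute value at most 4 and conditional second moment at most $16\rho_j$. Let $\xi_j$ be this quantity minus its conditional mean. Comparing (3) with (A1) gives

$$E_{j+1}-E_j=\alpha_j(\xi_j-\rho_jE_j)+e_j,\qquad |e_j|\le2\alpha_j^2\rho_j .$$

We also have $|E_{j+1}-E_j|\le8\alpha_j\le\eta/4$.

Suppose $E_m>\eta$, and let $k<m$ be the last index with $E_k\le\eta/2$. Then $E_{k+1}\le3\eta/4$, and $E_j>\eta/2$ for $k<j<m$. Therefore

$$\sum_{j=k+1}^{m-1}\alpha_j(\xi_j-\rho_j\eta/4)\ge\eta/4.\tag{A2}$$

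Now fix $k$ and put $\theta=\eta/(64\alpha_k)$. We use $e^x\le1+x+x^2$ for $|x|\le1$. For $j>k$, the conditional expectation of $e^{\theta\alpha_j\xi_j}$ is at most

$$e^{16\theta^2\alpha_j^2\rho_j}\le e^{\theta\alpha_j\rho_j\eta/4}.$$

Thus the exponential of $\theta$ times the sum in (A2) is a nonnegative supermartingale in $m$ that starts at one. By the maximal inequality, (A2) holds for some $m$ with probability at most $e^{-\theta\eta/4}$. Sum over $k$ and both signs. ∎

**Proof of Theorem 1.** Apply Lemma A1 with $\eta=\Delta/8$ to all entries, and assume that none of the exceptional events occurs.

Suppose that, from some episode on, the greedy actions agree with $g^\epsilon$ at all steps after a given step. For a state $s$ at that step, we then have $q^{\pi_n}(s,\cdot)=q^\epsilon(s,\cdot)$.

For MC, each $\bar Q(s,a)$ approaches $q^\epsilon(s,a)$ at rate at least $d\lambda$. For RUDDER with equal rates, all actions at $s$ have the same $\rho_n$. The offset therefore cancels when we subtract two equations (A1). In both cases,

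$$\bar Q(s,a)-\bar Q(s,a')-\bigl(q^\epsilon(s,a)-q^\epsilon(s,a')\bigr)$$

has absolute value at most $8e^{-d\lambda u}$ after additional time $u$.

For $u\ge\log(16/\Delta)/(d\lambda)$, this is at most $\Delta/2$. Since $\Delta/2+2\eta<\Delta$, the greedy action at $s$ is then $g^\epsilon(s)$. Waiting for the next episode costs at most one unit of time. Backward induction over the $T$ steps, with $n_0=0$, proves (II).

For an admissible schedule, $\sum_ke^{-c/\alpha_k}<\infty$ for every $c>0$. The same argument from episode $n_0$ shows convergence outside an event whose probability tends to zero as $n_0\to\infty$. This proves (I). ∎

## A2 Networks of Gates and Cells

This section is deterministic. Put

$$\sigma=\operatorname{sign}(\lambda_g-\lambda_e),\quad \nu=|\lambda_g-\lambda_e|,\quad 
\tau=\frac{\nu}{5000},\quad H=\frac{60}{\nu\tau},\quad \eta_0=\frac{\lambda}{16(H+1)}.$$

Choose an integer $D\ge2$ with $(H+1)e^{-\lambda(D-1)}\le0.1$.

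### A2.1 Definitions

Each node of a network has two estimates $Y^0(t),Y^1(t)$ and a greedy action. We write $x_i(t)$ for the greedy action of cell $i$ and $z_j(t)$ for that of gate $j$. The *targets* of action $a\in\{0,1\}$ are

$$r_j^a=1-a-\sum_iW^a_{ji}x_i\quad\text{for a gate},\qquad 
r_i^a=I_i-a\quad\text{for a cell}.\tag{A3}$$

The weights are nonnegative. Cell $i$ excites gate $j$ if $W^0_{ji}>0$, and inhibits it if $W^1_{ji}>0$.

A *unit* consists of a gate $j$ and a cell $i$ with $I_i=\sigma Hz_j$. There is one further cell, the *reset cell*, with $I_i=-\sigma H$.

**Definition A1.** A *run* consists of continuous estimates that start at zero and piecewise constant greedy actions, such that at each node

$$\dot Y^a=\ell^a(t)\,(r^a-Y^a).$$

Here $\ell^a=\lambda_g$ if $a$ is greedy, and $\ell^a=\lambda_e$ otherwise. The *margin* is $\mu=Y^0-Y^1$. The greedy action must be 0 if $\mu>\eta_0$ and 1 if $\mu<-\eta_0$. Otherwise it is arbitrary.

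A run on a finite interval can be extended to all times, by switching only when the other action leads by at least $\eta_0/2$. It therefore suffices to study infinite runs.

A cell is *silent* when $x=0$. It *pulses at $t$* if

$$\int_t^{t+2\tau}x\ge\tau/4 .$$

To each pulse that we identify, we assign the *window* $[t,t+D]$.

Put $c=\lambda\tau/4$. A gate always has $Y^a\le1-a$. Suppose a cell with weight $W$ in the target of action $a$ pulses at $t$. Since all rates lie in $[\lambda,1]$, variation of constants gives

$$Y^a(t')\le1-a-cWe^{-(t'-t)}\qquad\text{for }t'\ge t+2\tau.\tag{A4}$$

### A2.2 Cells

For the cell of a unit, set $\phi=\sigma Y^0$ and $\chi=\sigma(Y^1+1)$. Both variables have target $Hz$ and stay in $[-1,H]$. The margin is

$$\mu=1+\sigma(\phi-\chi).$$

For the reset cell, add $H$ to both definitions. It then obeys the same equations with $z=0$, starting from $\phi=H$ and $\chi=H+\sigma$.

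**Lemma A2.**

*(i) Once $z$ has been constant for time $D-1$, both $\phi$ and $\chi$ are within $0.1$ of $Hz$, and $\mu\ge0.8$. This lasts while $z$ stays constant.*

*(ii) Suppose $|\phi(t)|,|\chi(t)|\le0.1$. If $z$ is arbitrary on $[t,t+2\tau]$ and equals 1 from $t+2\tau$ until $t'$, then $\mu\ge0.7$ on $[t,t']$.*

*(iii) Suppose $|\phi(t)-H|,|\chi(t)-H|\le1$ and $z=0$ on $(t,t+\tau]$. Then $\int_t^{t+\tau}x\ge\tau/4$.*

*Proof.* Part (i) follows from the choice of $D$.

(ii) Initially $\mu\ge0.8$. On $[t,t+2\tau]$, we have $|\phi|,|\chi|\le0.1+2H\tau$. As long as $x=0$,

$$\dot\mu=\nu Hz-\sigma\lambda_g\phi+\sigma\lambda_e\chi\ge-0.2-4H\tau .$$

The margin therefore falls by at most $2\tau(0.2+4H\tau)<0.1$. In particular, $x$ stays zero.

Let $\phi_1,\chi_1$ be the values at $t+2\tau$. After a further time $y$ with $z=1$ and $x=0$,

$$\sigma(\phi-\chi)=(H-\chi_1)\,\sigma\bigl(e^{-\lambda_ey}-e^{-\lambda_gy}\bigr)+\sigma(\phi_1-\chi_1)e^{-\lambda_gy}.$$

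The first term is nonnegative and the second is at least $-0.3$. Hence $\mu\ge0.7$, and $x$ again stays zero.

(iii) Put $X(y)=\int_t^{t+y}x$. Let $\Lambda_a(y)=\int_t^{t+y}\ell^a$. Then

$$\sigma(\Lambda_0-\Lambda_1)=\nu\bigl(y-2X(y)\bigr).$$

Suppose $X(\tau)<\tau/4$. For $y\in[2\tau/3,\tau]$, the right side is at least $\nu\tau/6$. Since $0\le\Lambda_a\le\tau$, it follows that

$$\sigma(e^{-\Lambda_1}-e^{-\Lambda_0})\ge e^{-\tau}\nu\tau/6\ge\nu\tau/12 .$$

We have $\phi(t+y)=\phi(t)e^{-\Lambda_0}$ and $\chi(t+y)=\chi(t)e^{-\Lambda_1}$. Thus $\mu\le3-H\nu\tau/12=-2$ on this interval. This forces $x=1$ there, so $X(\tau)\ge\tau/3$, a contradiction. ∎

### A2.3 Units

Define the following constants in order:

$$\gamma=\lceil2e^{2D}/c\rceil,\qquad D'=2D+\lambda^{-1}\log(10(2\gamma+1)),\qquad b=\lceil D'/D\rceil,\qquad L=bD',$$

$$\gamma'=\lceil(2\gamma+1)e^{L+D'}/c\rceil,\qquad B=D+D'+\lambda^{-1}\log(40\gamma'/\lambda).$$

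A *standard unit* has at most two exciting cells, each of weight $\gamma$, and at most four inhibiting cells, each of weight $\gamma'$. Its gate always satisfies $Y^0\ge-2\gamma$ and $Y^1\ge-4\gamma'$.

The unit is *at rest* if its gate has $Y^0\ge0.9$ and $Y^1\ge-\lambda/10$, and its cell has $|\phi|,|\chi|\le0.1$. It stays at rest while its inputs are silent.

**Lemma A3.** *Suppose a standard unit is at rest at time $t_0\le t$. It receives one exciting pulse at $t$, and possibly inhibiting pulses at times in $[\max(t_0,t-L),t-1]$. On $[t_0,t+B]$, each input is silent outside its windows.*

*If there is no inhibiting pulse, the unit's cell pulses at some $t'\in[t+2D,t+D']$ and has margin at least $0.7$ outside that window. Otherwise its margin is at least $0.7$ throughout. In both cases the unit is at rest at $t+B$.*

*Proof.* First suppose there is an inhibiting pulse. By (A4), the gate has $Y^1\le-2\gamma-1$ on $[t,t+D']$, so $z=0$ there. Before and after this interval, $Y^0\ge0.9$ and $Y^1\le0$, so again $z=0$. The cell therefore keeps $|\phi|,|\chi|\le0.1$. All inputs are silent after $t+D$, and the choice of $B$ restores $Y^1\ge-\lambda/10$.

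Now suppose there is no inhibiting pulse. Then $-\lambda/10\le Y^1\le0$ throughout. By (A4), $Y^0\le-1$ on $[t+2\tau,t+2D]$, so $z=1$ there.

After $t+D$, the gate's targets are 1 and 0. Whenever its margin is at most $1/2$, that margin has derivative at least

$$\lambda/2-\lambda/10>\lambda/4 .$$

It therefore crosses the band $[-\eta_0,\eta_0]$ exactly once after $t+2D$. The crossing takes time at most

$$8\eta_0/\lambda=\frac1{2(H+1)}\le\tau .$$

Let $t'$ be its beginning. Since $Y^0(t+D')\ge0.9$, we have $t'\le t+D'$.

By Lemma A2(ii), the cell has margin at least $0.7$ until $t'$. By part (i), $\phi(t')$ and $\chi(t')$ are within $0.1$ of $H$. During the crossing, each moves by at most $1/2$. Afterwards $z=0$, so part (iii) gives a pulse at $t'$. By part (i), the cell has settled by $t'+D\le t+B$. ∎

### A2.4 The Network of a Circuit

Number the circuit's layers $0,\dots,m-1$. By appending pairs of negation layers, we may assume $m\ge L+B$. The size remains $O(N)$. The network has the following parts.

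1. **Clock.** Standard units $c_0,\dots,c_{mb-1}$ form a ring. Each is excited by the cell of its predecessor.
2. **Operations.** Each operation in layer $l$ is a standard unit excited by $c_{lb}$. It is inhibited by the units representing its inputs. Layer 0 takes its inputs from layer $m-1$.
3. **Halting.** The unit for the first output bit inhibits $c_1$.
4. **Reset.** The reset cell inhibits every standard unit.
5. **Starter.** One further unit is excited only by the reset cell, with weight $\gamma_s=\lceil2e^B/c\rceil$, and has no inhibitors. It excites $c_0$. It also inhibits each operation in layer 0 that reads a 1 from $v^0$.
6. **Monitors.** Put $B'=B+\lambda^{-1}\log(10(\gamma_s+1))$. The reset cell and each clock cell excite one additional gate each, with weight $\lceil2e^{B'+D'+1}/c\rceil$. These gates have no other inputs and no cells of their own.

There are $O(N)$ nodes. Every gate has a bounded number of inputs, and all weights are bounded by a constant.

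**Lemma A4.** *In every run, some monitor has greedy action 1 at each time $t$ with $2\tau\le t\le M$. If $M<\infty$, all greedy actions are 0 for $t\ge CmM$, where $C$ is a constant. If $M=\infty$, the greedy actions change infinitely often.*

*Proof.* **Start.** By Lemma A2, the reset cell pulses at 0 and has margin at least $0.8$ from time $D$ on. By (A4), all standard gates have $z=0$ on $[2\tau,D+D']$. The starter has $z=1$ on $[2\tau,B]$.

Consequently, all cells are silent on $[D,D+D']$. At the end of this interval, every standard gate has $Y^0\ge0.9$. Its greedy action then remains 0 without further inhibition. By time $B$, all standard units are at rest.

The crossing argument of Lemma A3 shows that the starter pulses at some time in $[B,B']$. From time $D$ on, its cell has margin at least $0.7$ outside that window.

**Propagation.** We apply Lemma A3 in chronological order. The starter triggers $c_0$. Successive clock pulses are between $2D$ and $D'$ apart.

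Suppose $c_{lb}$ pulses at $t$. The resulting pulses of layer $l$ occur in $[t+2D,t+D']$. The next layer is excited at a time in $[t+2bD,t+L]$. Since $2bD\ge D'+1$, its inhibiting pulses precede its excitation by between 1 and $L$, as required. The same holds for the starter's inhibition of layer 0, and for the halting input to $c_1$.

A full round takes at least $2mbD\ge L+B$. Each unit is therefore at rest before its inputs for the next round arrive.

**No additional activity.** The preceding arguments use that input cells are silent outside their windows. To justify this despite the feedback, suppose it fails after time $D$, and let $t^*$ be the infimum of the times of failure.

The proofs of Lemmas A2 and A3 bound a margin at a given time using only the inputs up to that time. They therefore apply up to $t^*$. At that time, each cell is either in a window that has not yet closed or has margin at least $0.7$. By continuity, no cell violates silence at or immediately after $t^*$. This is a contradiction.

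**Computation.** When its clock pulse arrives, an operation pulses exactly if none of its inputs pulsed. Hence the pulses of layer $m-1$ in round $i$ represent $v^i$.

If $M=\infty$, the clock runs forever, and its gates switch in every round. Otherwise $c_1$ is inhibited in round $M+1$. No further clock pulse occurs, and within constant time all greedy actions become 0 and stay 0. Each round takes at most $mL$, which gives the bound $CmM$.

Finally, (A4) shows that a monitor has greedy action 1 on $[t+2\tau,t+B'+D'+1]$ whenever its input pulses at $t$. These intervals overlap from the reset pulse until the last clock pulse. Each round lasts at least one unit of time, so they cover all times from $2\tau$ to $M$. ∎

## A3 Realizing the Network in an MDP

We now prove Theorem 5. Let $h=1/(C_0N)$, where $C_0$ is a sufficiently large integer constant. The constants in the $O$-terms below do not depend on $C_0$ or $\zeta$.

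Add a *dummy cell* with $I_i=0$. At each gate, connect it to one action so that

$$\sum_iW^0_{ji}=\sum_iW^1_{ji}.\tag{A5}$$

This will ensure regularity.

### A3.1 The MDP

Gates and cells are the only decision states.

**Step 1.** Each gate is the initial state with probability $\zeta h^2$. Each cell has a *feeder*, which is the initial state with probability $\zeta h$. The remaining probability goes to an idle path with return 0.

**Step 2.** Each cell has a *neutral relay*, and its feeder leads there deterministically. The cell of a unit also has a *biased relay*.

Action $a$ at gate $j$ leads to the neutral relay of cell $i$ with probability $hW^a_{ji}$. If the gate belongs to a unit, action 1 also leads to its own cell's biased relay with probability $Hh^2/(1-\epsilon)$. All remaining probability goes to a path with fixed return $y_{ja}$, chosen below.

**Step 3.** Each relay leads to its cell with probability $h$. Otherwise it leads to a final state with return 0 if the relay is neutral, and $-\sigma$ if it is biased.

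Action $a$ at cell $i$ gives return $h^3(\beta_i-a)$, where

$$\beta_i=\begin{cases}
-\sigma H\epsilon/(2(1-\epsilon))&\text{for the cell of a unit},\\
-\sigma H&\text{for the reset cell},\\
0&\text{for the dummy cell}.
\end{cases}$$

Put $U=(1-\epsilon)h^5$. Choose $y_{ja}$ so that $q^\pi(j,a)=U(1-a)$ for the ε-greedy policy whose greedy actions are all 0. This is one linear equation, and its solution is $O(h^2)$.

For large $C_0$, all probabilities and returns are valid. The total probability of gates and feeders is at most $\zeta$. There are $O(N)$ states, and all numbers have polynomial bit length when the parameters are rational.

### A3.2 Rates and Expected Rewards

Consider any ε-greedy policy $\pi$, with greedy actions $x_i$ and $z_j$. A gate is visited with probability $\zeta h^2$. A cell is visited with probability $\zeta h^2(1+O(Nh^2))$, of which $\zeta h^2$ comes from its feeder.

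Changing $x_i$ from 0 to 1 lowers the value of cell $i$ by $(1-\epsilon)h^3$. A gate has no offset, so its expected redistributed reward is

$$q^\pi(j,a)=U\Bigl(1-a-\sum_iW^a_{ji}x_i+O(h)\Bigr).\tag{A6}$$

The error term comes from the biased relay.

A neutral relay has value $O(h^4)$. A biased relay has value $-\sigma+O(h)$. For the cell of a unit with gate $j$, the fraction of visits that come through the biased relay is

$$h^3H\Bigl(z_j+\frac{\epsilon}{2(1-\epsilon)}\Bigr)\bigl(1+O(Nh^2)\bigr).$$

Substituting into (2) and using the choice of $\beta_i$, we find that every cell has expected redistributed reward

$$h^3\bigl(I_i-a+O(Nh)\bigr).\tag{A7}$$

### A3.3 Regularity

At every cell, action 0 is better by $h^3$. When all cells have greedy action 0, the ε-greedy value of action 0 at each gate is better by $U$. Thus $g^\epsilon\equiv0$ and $\Delta\ge U$.

Now remove exploration at the cells. By (A5), the two values at each gate increase equally, up to $O(hU)$. Hence action 0 is also the unique optimal action, by at least $U/2$.

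Every policy visits each decision state with probability at least $\zeta h^2$. The loss of a policy is the expected sum of the optimal-value gaps of its actions. Every other deterministic policy therefore loses at least $\zeta h^2U/2$.

### A3.4 The Algorithm Produces a Run

Use time $t=\zeta h^2u$. During the interval belonging to episode $k$, assign to the nodes the greedy actions $g_k$. Let $Y$ solve the differential equations of Definition A1 with these actions, omitting the dummy cell from the gates' targets. We must show that the actions agree with the margins.

Apply Lemma A1 with $\eta=hU$ to all entries at decision states. For a suitable $K=O(N^{12})$, the total failure probability is at most

$$K\sum_{k<n}e^{-1/(K\alpha_k)}.$$

Assume that this bound is below one and that no failure occurs. During an episode, $\bar Q$ moves by at most $4\alpha_k\le hU$. Thus $|Q_k-\bar Q|\le2hU$ throughout that episode.

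Let $Z=\bar Q/U$ at gates and $Z=\bar Q/h^3$ at cells. By (A6) and (A7), the targets of $Z$ are bounded by a constant, and hence so is $Z$. At cells, (A7) gives

$$\frac d{dt}(Z^a-Y^a)=-\ell^a(Z^a-Y^a)+O(Nh).\tag{A8}$$

Since $\ell^a\ge\lambda$, we obtain $|Z^a-Y^a|=O(Nh)$ uniformly in time.

The dummy cell has $Y^0-Y^1\ge1-e^{-\lambda t}$. It is therefore silent after time $O(Nh)$. At gates, (A8) holds with one additional bounded term, which vanishes after that time. Thus $|Z^a-Y^a|=O(Nh)$ holds at gates as well.

For large $C_0$, every rescaled table entry is within $\eta_0/2$ of the corresponding $Y^a$. Whenever $|\mu|>\eta_0$, the algorithm's greedy action consequently has the value required by Definition A1. We have obtained a run.

Lemma A4, the time change $t=\zeta h^2u$, and Section A3.3 now give (a)–(c), after enlarging the constant in $K$. This proves Theorem 5. ∎

## A4 Proofs of Theorems 2–4

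### A4.1 Non-Convergence

**Proof of Theorem 2.** Use a fixed circuit that always outputs 0, so that $M=\infty$. For the given schedule, choose $n_0\ge1$ with

$$K\sum_{k\ge n_0}e^{-1/(K\alpha_k)}\le\delta/2 .$$

Then set $\zeta=\delta/(2n_0)$. This order of choices is possible because $K$ does not depend on $\zeta$.

With probability at least $1-\delta/2$, the first $n_0$ episodes meet no decision state. Their table entries are then still zero. Apply Theorem 5(a) and (c) to the remaining schedule. ∎

### A4.2 Hardness

We use the usual encoding of a single-tape Turing machine with $p$ tape cells. A configuration has $O(p)$ bits, and each bit of the next configuration depends on a bounded number of current bits. Arrange that the machine moves to its first tape cell before accepting. An additional first bit records acceptance.

Store every bit together with its complement. One step of the machine is then computed by a constant-depth circuit with $O(p)$ AND, OR, and copy operations. Each of these can be implemented with exactly two NOR layers. We obtain a layered NOR circuit of size $O(p)$ whose halting time is finite exactly when the machine accepts. In that case, the halting time is at least the machine's running time.

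**Proof of Theorem 4.** Apply this encoding to a polynomial-space machine for a PSPACE-complete language. Choose $n_0$ and $\zeta$ as in Section A4.1, with $\delta=0.01$. For $\alpha_k=1/(k+1)$, we can take $n_0=O(K\log K)$. The MDP is therefore constructed in polynomial time.

If the machine accepts, Theorem 5(b) gives the first case of Theorem 4. Otherwise Theorem 5(a) gives the second. ∎

### A4.3 Constant Step Sizes

**Proof of Theorem 3(I).** Encode a machine that counts through all $p$-bit numbers and then accepts. This gives $N=O(p)$ and $M\ge2^p$. Set $\zeta=1$.

Let $K_0$ be the number in Theorem 5. Through episode $2^p/\alpha$, the failure probability is at most

$$K_0\,2^p\alpha^{-1}e^{-1/(K_0\alpha)}\le2^pK_0^2e^{-1/(2K_0\alpha)}.$$

This is at most $0.01$ once $1/\alpha$ exceeds a suitable polynomial in $p$. Theorem 5(a) proves the claim for RUDDER.

The MDP has $d\ge h^2$ and $\Delta\ge U$, both inverse polynomial in $p$. Theorem 1(II) and the same calculation prove the claim for MC. ∎

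**Proof of Theorem 3(II).** Use the fixed non-halting circuit and set $\zeta=\delta/10$. Choose $l=O(\log(2/\delta))$ with

$$\omega=(1-\epsilon/2)^l\le\delta/10 .$$

We will take $h$ sufficiently small in terms of $\delta$ and $\omega$.

The rounds of this network have bounded length. By (A4), there is thus a monitor, excited by the reset cell and by $c_0$ with large constant weights, whose margin is at most $-1$ at all times $t\ge2\tau$.

Add $J=\lfloor(1-\zeta)/(\zeta h^2)\rfloor$ copies of this monitor to the MDP. Give each initial probability $\zeta h^2$, taken from the idle path. Divide their transition probabilities to the relays by $J$, and use $U/J$ in place of $U$ when choosing their returns $y_a$. Together they send as much probability to the cells as one ordinary gate. Section A3 therefore applies, with accuracy $hU/J$ in Lemma A1 and a larger $K$.

For these copies, replace the path with return $y_0$ by a corridor of $l$ decision states. Taking action 0 throughout gives return $y_0+1-\omega$. The first action 1 leads to a path with return $y_0-\omega$. For small $h$, both returns lie in $[-1,1]$. Pad all episodes to equal length with one-action states before the return is paid. This changes no reward at a gate or cell.

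The best ε-greedy policy has value $y_0$ in the corridor, and every other ε-greedy policy has value at most $y_0$. The replacement can therefore only lower the target of action 0 at the new monitors. It does not affect the rest of the network. Outside the failure event of Lemma A1, all new monitors consequently have greedy action 1 at all times $t\ge2\tau$.

The new monitors have total initial probability at least $1-2\zeta$. RUDDER's greedy policy thus has expected return at most $2\zeta+O(h)\le\delta$.

Action 0 remains strictly best at every decision state, both with and without exploration, so the MDP is regular. Its optimal expected return is at least

$$(1-2\zeta)\bigl(1-\omega-O(h)\bigr)-2\zeta\ge1-\delta .$$

For this fixed MDP, Lemma A1 and Theorem 1(II) bound the failure probabilities of RUDDER and MC through episode $n$ by $nK_0e^{-1/(K_0\alpha)}$, for some $K_0$. Taking $K\ge2K_0$ sufficiently large proves both claims. ∎

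## A5 References

[1] J. A. Arjona-Medina, M. Gillhofer, M. Widrich, T. Unterthiner, J. Brandstetter, and S. Hochreiter. RUDDER: Return decomposition for delayed rewards. *NeurIPS*, 2019. arXiv:1806.07857.

[2] M. Holzleitner, L. Gruber, J. Arjona-Medina, J. Brandstetter, and S. Hochreiter. Convergence proof for actor-critic methods applied to PPO and RUDDER. arXiv:2012.01399, 2020.

[3] J. N. Tsitsiklis. On the convergence of optimistic policy iteration. *Journal of Machine Learning Research*, 2002.

[4] D. P. Bertsekas and J. N. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

[5] C. Wang, S. Yuan, K. Shao, and K. Ross. On the convergence of the Monte Carlo exploring starts algorithm for reinforcement learning. *ICLR*, 2022.

[6] D. S. Leslie and E. J. Collins. Individual Q-learning in normal form games. *SIAM Journal on Control and Optimization*, 2005.

[7] M. Kaisers and K. Tuyls. Frequency adjusted multi-agent Q-learning. *AAMAS*, 2010.

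[8] S. Abdallah and M. Kaisers. Addressing environment non-stationarity by repeating Q-learning updates. *Journal of Machine Learning Research*, 2016.

[9] J. Fearnley. Exponential lower bounds for policy iteration. *ICALP*, 2010.

[10] J. Fearnley and R. Savani. The complexity of the simplex method. *STOC*, 2015.

[11] G. P. Andrade, R. Frongillo, and G. Piliouras. No-regret learning in games is Turing complete. *ACM Conference on Economics and Computation*, 2023.

[12] D. H. Perkel and B. Mulloney. Motor pattern production in reciprocally inhibitory neurons exhibiting postinhibitory rebound. *Science*, 1974.

[13] W. Maass. Lower bounds for the computational power of networks of spiking neurons. *Neural Computation*, 1996.

[14] M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.
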